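# Finitely Many Conditional Rényi Entropies Certify a Uniformly Focusing Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniformly focusing channel with uniform input, Arimoto's conditional Rényi entropies equal the Rényi entropies of a single probability vector. We study the converse. We prove that every $n$-dimensional probability vector is, up to permutation, the only equality case of a linear inequality among finitely many $\ell_\alpha$-norms, with orders in any prescribed open interval. Hence finitely many values of Gallager's function under the uniform input determine the law of the sorted posterior of a uniformly focusing channel, among all $n$-input channels with arbitrary output alphabets. The same holds for almost every discrete memoryless channel. The orders depend on the channel, and for large $n$ this is unavoidable. In contrast, for every $n\ge3$ we construct two channels with infinite output alphabets whose sorted posteriors have mutually singular laws, although their conditional entropies agree at every positive order.

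## I. Introduction

Let $\Delta_n$, $n\ge2$, be the simplex of probability vectors, and let $\|p\|_\alpha=(\sum_i p_i^\alpha)^{1/\alpha}$. Let $X$ take $n$ values and let $Y$ be arbitrary. Arimoto's conditional Rényi entropy [1] is
$$
H_\alpha(X\mid Y)=\frac{\alpha}{1-\alpha}\ln N_\alpha(X\mid Y),\qquad N_\alpha(X\mid Y)=\mathbb E\,\|P_{X|Y}(\cdot\mid Y)\|_\alpha ,
$$
with limits at $\alpha=1,\infty$. It depends only on the law of the decreasing rearrangement of $P_{X|Y}(\cdot\mid Y)$. We call this law the *profile* of $(X,Y)$.

Harremoës and Topsøe [2] found the joint range of the Shannon entropy and the index of coincidence. Harremoës [3] treated arbitrary positive Rényi orders. Sakai and Iwata [4] derived the sharp bounds between two norms, attained by two one-parameter families $\boldsymbol v_n(\cdot)$ and $\boldsymbol w_n(\cdot)$, and showed that the conditional range is the convex hull of the unconditional one. Explicit conditional bounds between two orders appear in [5], [6].

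The channel bounds of [4] rest on one identity. A *uniformly focusing* channel has columns that are permutations of one another. Under the uniform input its profile is therefore a point mass at some $p$, and
$$
H_\alpha(X\mid Y)=H_\alpha(p)\quad\text{for all }\alpha. \tag{1}
$$
We ask whether (1) forces the profile to be this point mass, and whether finitely many orders already do so.

Say that a set $A\subset(0,1)\cup(1,\infty)$ *certifies* a profile if every pair $(X,Y)$ with the same $n$ and the same entropies on $A$ has that profile. Two orders do not suffice in general. A vector with three distinct positive entries is mapped into the interior of the planar range [3], so it can be imitated by a mixture.

The norms of a single function determine its distribution [7]. That argument raises the norm to the power $\alpha$ and uses a moment theorem, which is not possible after averaging norms over $Y$. We know of no earlier result certifying an arbitrary $p$ against arbitrary side information.

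Theorem 1 of Section II shows that every $p$ is the unique extremizer of some inequality among finitely many norms. So the reduction to $\boldsymbol v_n$ and $\boldsymbol w_n$ has no analogue for conditional entropies of many orders. Theorem 2 extends this to generic finite sets of vectors. Theorem 3 of Section III shows that, for $n\ge3$, even all orders together fail to certify some profiles. Section IV applies these results to channels.

## II. Extremality of an arbitrary vector for finitely many $\ell_\alpha$-norms

Throughout, $z=1/\alpha$. By symmetry and homogeneity we work on
$$
\Omega=\{x\in\mathbb R^n: 1=x_1\ge\dots\ge x_n\ge0\}.
$$
The numbers $a_i(x)=-\ln x_i\in[0,\infty]$ are the *gaps* of $x$. Fix a nonempty open interval $I\subset(0,\infty)$, a point $\alpha_0\in I$, and a finite set $F\subset\Omega$. If $p\in F$ has $r$ positive coordinates, put
$$
d_p(x)=\sum_{i\le r}(x_i-p_i)^2+\sum_{i>r}x_i^{\alpha_0},\qquad d=\min_{p\in F}d_p .
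$$

Let $\mathcal A$ consist of the functions $u$ on $\Omega$ such that, for each $p\in F$, there is an affine function $\ell_p(x_2,\dots,x_r)$ with $|u-\ell_p|\le Cd_p$. Norm $u$ by the coefficients of the $\ell_p$ and the best constants $C$. Up to an equivalent norm, $\mathcal A$ is a Banach algebra. It is closed under composition with $C^2$ functions and contains every bounded function that vanishes near $F$. The subspace $\mathcal A_0=\{u:|u|\le Cd\}$ is closed and has finite codimension. We have $x_i^\alpha,\|x\|_\alpha\in\mathcal A$ for $\alpha\ge\alpha_0$, and both depend analytically on $\alpha>\alpha_0$.

Call a continuous linear functional $L$ on $\mathcal A$ *admissible* if it is nonnegative on nonnegative elements of $\mathcal A_0$ and $L(\|x\|_\alpha)=0$ for all $\alpha\ge\alpha_0$.

**Lemma 1.** *If $L(d)=0$ for every admissible $L$, then some finite linear combination $u$ of norms with orders in $I$ satisfies $d\le u\le Cd$.*

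*Proof of Lemma 1.* Let $V$ be the span of the norms with orders in $I\cap[\alpha_0,\infty)$. Suppose that $V$ misses the open convex cone $\{u\in\mathcal A_0:\inf_{\Omega\setminus F}u/d>0\}$. By the Hahn–Banach theorem, a continuous functional on $\mathcal A_0$ is positive on this cone and zero on $V\cap\mathcal A_0$. Extend it by zero on $V$, and then to $\mathcal A$. The extension is continuous because the codimension is finite. It is admissible by analyticity, and $L(d)>0$. ∎

Fix an admissible $L$. A nonnegative $h\in\mathcal A_0$ is *null* if $L(h)=0$. A set at positive distance from $F$ is null if its indicator is null. Since $\sqrt{hd}\le\varepsilon d+h/\varepsilon$,
$$
h\text{ null},\quad |u|\le C\sqrt{hd}\quad\Longrightarrow\quad L(u)=0. \tag{2}
$$
In particular, null sets can be ignored inside $L$.

We write $\widehat M(\alpha)$ for the Laplace transform of a distribution $M$. The next lemma is classical.

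**Lemma 2.** *Let $M$ be supported in $[0,\infty)$, with $e^{-\beta t}M$ tempered for some $\beta$. If $\widehat M(\alpha)=O(e^{-T\alpha})$ as $\alpha\to+\infty$, then $M=0$ on $(-\infty,T)$.*

*Proof of Lemma 2.* Convolve $M$ with a test function supported in $[0,\delta]$. The resulting continuous function $h$ has $\int_0^Te^{\alpha(T-t)}h(t)\,dt$ bounded as $\alpha\to\infty$. By the theorem on bounded moments [8, Sec. VI.5], this forces $h=0$ on $[0,T]$. Let the test function tend to a point mass. ∎

**Lemma 3.** *Suppose that every $p\in F$ has exactly $k$ coordinates equal to $1$. Then $\omega=\sum_{i\le k}(1-x_i)^2$ is null. If $k<n$ and $q'>\max_{p\in F}p_{k+1}$, then $\{x_{k+1}>q'\}$ is null.*

*Proof of Lemma 3.* Let $g=\partial_z^2(k^{-z}\|x\|_{1/z})$, so that $L(g)=0$. With $\pi_i=x_i^\alpha/\sum_jx_j^\alpha$, differentiation gives
$$
g=k^{-z}\|x\|_\alpha\Big[(H(\pi)-\ln k)^2+\alpha\sum_{i<j}\pi_i\pi_j\ln^2\frac{\pi_i}{\pi_j}\Big].
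$$
Take $\alpha\ge1$, and bound the bracket below by replacing the factor $\alpha$ with $1$. The result is continuous in $\pi$ and vanishes only at the uniform vector on $k$ points. Near that vector use the terms $(1,k)$ and $(1,k+1)$, and elsewhere use compactness. This gives
$$
g\ge c\,(\omega+x_{k+1}^\alpha),\qquad x_{n+1}:=0, \tag{3}
$$
with $c>0$ independent of $\alpha$.

Let $g^\circ(x)=g(x_1,\dots,x_k,0,\dots,0)$. The formula for $g$ shows that $g^\circ\in\mathcal A_0$, and (3) gives $g^\circ\ge c\omega$. This settles $k=n$.

For $k<n$, choose $\max_Fp_{k+1}<q<q'<1$, and let $\chi$ be the indicator of $\{x_{k+1}\le q\}$. For $m=0,1,2$ and large $\alpha$,
$$
\|x_i^\alpha\ln^mx_i\|_{\mathcal A}=O(\alpha^2),\qquad \|\chi x_i^\alpha\ln^mx_i\|_{\mathcal A}=O(\alpha^2q^\alpha)\quad(i>k).
$$
The function $g$ is a smooth function of the three sums $\sum_ix_i^\alpha\ln^mx_i$, with derivatives polynomially bounded in $\alpha$. Hence $\|\chi(g-g^\circ)\|_{\mathcal A}=O(\alpha^Cq^\alpha)$.

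Therefore $h=\chi g^\circ+(1-\chi)g\in\mathcal A_0$ satisfies $L(h)=O(\alpha^Cq^\alpha)$. By (3), $h\ge c\,(\omega+q'^{\,\alpha}\mathbf 1\{x_{k+1}>q'\})$. Let $\alpha\to\infty$. ∎

**Theorem 1.** *Let $p\in\Delta_n$, and let $I\subset(0,\infty)$ be a nonempty open interval. There are finitely many $\alpha_j\in I$ and $c_j\in\mathbb R$ such that*
$$
\sum_jc_j\|q\|_{\alpha_j}\ge0\qquad\text{for all }q\in\Delta_n, \tag{4}
$$
*with equality if and only if $q$ is a permutation of $p$.*

*Proof of Theorem 1.* Normalize $p$ to lie in $\Omega$, take $F=\{p\}$, and let $L$ be admissible. By Lemma 1 it suffices to prove $L(d)=0$.

Put $\omega_j=\sum_{i\le j}(x_i-p_i)^2$, and let $k$ be the number of ones in $p$. Lemma 3 shows that $\omega_k$ is null. We proceed through the blocks of equal coordinates of $p$. Assume that $k\le j<n$, $p_j>p_{j+1}$, and $\omega_j$ is null.

*Step 1: a Laplace identity.* Put $s=\sum_ip_i^\alpha$ and $\Delta=\sum_{i>j}(x_i^\alpha-p_i^\alpha)$. For fixed $\alpha\ge\alpha_0$, replacing the first $j$ coordinates of $x$ by those of $p$ gives
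$$
\|x\|_\alpha=(s+\Delta)^z+s^{z-1}\sum_{i\le j}p_i^{\alpha-1}(x_i-p_i)+O(\sqrt{\omega_jd}).
$$
Near $p$ this is the mean value theorem. Elsewhere $d$ is bounded below and $|x_i^\alpha-p_i^\alpha|\le C|x_i-p_i|$ for $i\le j$.

Expand $(s+\Delta)^z$ to second order, apply $L$, use (2), and divide by $zs^{z-1}$. We obtain
$$
L(\Delta)+\widehat D(\alpha)=\frac{1-z}{2}L(\eta\Delta^2). \tag{5}
$$
Here $\eta=s^{1-z}\xi^{z-2}$ for some $\xi$ between $s$ and $s+\Delta$. The term
$$
\widehat D(\alpha)=\alpha\Big(sL(1)+\sum_{i\le j}p_i^{\alpha-1}L(x_i-p_i)\Big)
$$
is the transform of a combination $D$ of first derivatives of point masses at the finite gaps of $p$.

For $\alpha>\alpha_0$, $L(\Delta)$ is the transform of the distribution
$$
M(f)=L\Big(\sum_{i>j}\big[f(a_i(x))-f(a_i(p))\big]\Big),\qquad f(\infty):=0 .
$$
Away from the gaps $a_i(p)$ with $i>j$, this distribution is a positive measure.

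*Step 2: small gaps are null.* Let $b=a_{j+1}(p)$. Let $t_0$ be the supremum of those $t<b$ for which $\{a_{j+1}<t\}$ is null. Lemma 3 gives $t_0>0$.

For $t<t_0$ we have $|\Delta|\le C\alpha e^{-\alpha t}\sqrt d$ outside that null set. By (5) and Lemma 2, $M+D=0$ on $(-\infty,2t_0)$. Below $b$, $M$ is a measure while $D$ consists of derivatives of point masses. So both vanish below $\min\{2t_0,b\}$.

Testing $M$ with a nonnegative function equal to $1$ on $[0,t]$ shows that $\{a_{j+1}<t\}$ is null for every $t<\min\{2t_0,b\}$. Thus $t_0=b$.

*Step 3: the case $b=\infty$.* Every set $\{x_{j+1}>\delta\}$ is null, and outside it $0\le\Delta\le\delta^{\alpha-\alpha_0}d$ and $\Delta\le n\delta^{\alpha_0}$. Letting $\delta\to0$ gives $L(\eta\Delta^2)=0$ for $\alpha\ge\alpha_0$, and $L(\Delta)=0$ for $\alpha>\alpha_0$. Hence $D=0$. Now (5) at $\alpha_0$ shows that $\sum_{i>j}x_i^{\alpha_0}$ is null, so $L(d)=0$.

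*Step 4: the case $b<\infty$.* Let $j+1,\dots,j'$ be the indices at which $p$ has gap $b$. Choose $\delta<b/3$ so that $p$ has no gap in $(b,b+3\delta]$. Take a test function $f\ge0$, supported below $b+2\delta$, that equals $(t-b)^2$ on $[0,b+\delta]$.

We have $D(f)=0$, because $D$ vanishes below $b$ and $f'(b)=0$. Hence $M(f)=0$, that is, $h=\sum_{i>j}f(a_i)$ is null.

Put $N=\#\{i>j:a_i\le b+\delta\}-(j'-j)$, which vanishes near $p$. Splitting $\Delta$ at the gap $b+\delta$ gives
$$
\Delta=Ne^{-\alpha b}+\Delta_1+\Delta_2,\qquad |\Delta_1|\le C\alpha\sqrt h,\quad|\Delta_2|\le C\alpha e^{-\alpha(b+\delta)}\sqrt d .
$$
By (2), $\Delta_1$ does not contribute to $L(\eta\Delta^2)$. Outside the null set $\{a_{j+1}<b/2\}$, both $s$ and $\xi$ equal $k+O(e^{-c\alpha})$, so $\eta=1/k+O(e^{-c\alpha})$. With $v=L(N^2)\ge0$, equation (5) becomes
$$
\widehat M+\widehat D=\frac{v}{2k}\Big(1-\frac1\alpha\Big)e^{-2b\alpha}+O(e^{-(2b+\delta')\alpha})
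$$
for some $\delta'>0$.

By Lemma 2, $M$ has density $-v/(2k)$ on a short open interval to the right of $2b$ that contains no gap of $p$. But $M$ is positive there. Thus $v=0$.

Finally, $\sum_{j<i\le j'}(x_i-p_i)^2\le C(h+N^2)$, so $\omega_{j'}$ is null. The induction ends either in Step 3 or at $\omega_n=d$. ∎

The next theorem allows several equality cases. We write $p_{[i]}$ for the $i$th largest entry of $p$.

**Theorem 2.** *Let $p^1,\dots,p^m\in\Delta_n$ have positive entries. Suppose that the $m(n-1)$ numbers $\ln(p^l_{[1]}/p^l_{[i]})$, $i\ge2$, are linearly independent over $\mathbb Q$. For every nonempty open interval $I\subset(0,\infty)$, there is an inequality (4) with orders in $I$ whose equality cases are exactly the permutations of $p^1,\dots,p^m$. Moreover, the functions $\alpha\mapsto\|p^l\|_\alpha$ are linearly independent on $I$.*

*Proof of Theorem 2.* Let $F\subset\Omega$ consist of the normalized vectors. Let $G$ be the set of their nonzero gaps, and let $G_j$ be the set of sums of $j$ elements of $G$, with repetition. The sets $G_j$ are pairwise disjoint.

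Let $L$ be admissible, and put $Z=\sum_{i\ge2}x_i^\alpha$ and $t_1=\frac12\min G$. By Lemma 3 we may insert $\chi=\mathbf 1\{a_2\ge t_1\}$ inside $L$. Since $\|\chi Z\|_{\mathcal A}=O(\alpha^2e^{-\alpha t_1})$, the binomial series for $(1+Z)^z$ can be used for large $\alpha$. Letting $\alpha\to\infty$ gives $L(1)=0$, and then
$$
\sum_{j\ge1}B_j(z)\widehat M_j(\alpha)=0,\qquad B_j(z)=\frac{(z-1)\cdots(z-j+1)}{j!}. \tag{6}
$$
Here $B_1=1$, and $\widehat M_j=L(Z^j)$ is the transform of
$$
M_j(f)=L\Big(\chi\sum_{i_1,\dots,i_j\ge2}f(a_{i_1}+\dots+a_{i_j})\Big).
$$
The distribution $M_j$ is supported in $[jt_1,\infty)$, and $M_1$ is positive away from $G$.

Let $T$ be the supremum of those $t$ below which all $M_j$ vanish, and suppose that $T<\infty$. Since $M_1=0$ below $T$, the vectors with some $a_i$, $i\ge2$, in a given compact subset of $(-\infty,T)\setminus G$ form a null set. For $j\ge2$, a sum below $T+t_1$ involves only gaps below $T$. So below $T+t_1$, $M_j$ is supported on $G_j$.

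Consequently, for small $\delta>0$, at most one $M_j$ with $j\ge2$ is nonzero below $T+\delta$, and there it is supported at $T$. If there is none, then (6) and Lemma 2 show that $M_1$ also vanishes somewhat beyond $T$. This contradicts the definition of $T$.

Otherwise $T\in G_j$, so $T\notin G$, and (6) gives
$$
\widehat M_1(\alpha)=-R(\alpha)B_j(1/\alpha)e^{-T\alpha}+O(e^{-(T+\delta')\alpha})
$$
for a nonzero polynomial $R$. Apply Lemma 2. Since $M_1$ is a measure near $T$ and $B_j(0)\ne0$, $R$ is constant. Then $M_1$ has the atom $-RB_j(0)$ at $T$, and its density tends to $-RB_j'(0)$ from the right. These numbers are nonzero and have opposite signs, contradicting positivity.

Hence $T=\infty$, and $L$ annihilates every polynomial in $Z$. In particular, $u_\alpha=\prod_l(Z-Z(p^l))^2$ is null.

Choose $2nm$ large orders at each of which the values $Z(p^l)$ are distinct. A nonzero exponential sum with $N$ terms has fewer than $N$ real zeros. So the sum of the corresponding $u_\alpha$ vanishes only on $F$. For the same reason, the gradients of the functions $Z$ span $\mathbb R^{n-1}$ at each $p^l$. Thus $\sum u_\alpha\ge cd$ and $L(d)=0$. Lemma 1 gives the inequality.

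Finally, a linear relation among the $\|p^l\|_\alpha$ on $I$ defines an admissible $L$ that is a signed measure on $F$. It annihilates all polynomials in $Z$, so it is zero. ∎

**Corollary 1.** *Every point-mass profile, and every profile supported on vectors satisfying the hypothesis of Theorem 2, is certified by finitely many orders in any given nonempty open interval.*

*Proof of Corollary 1.* Shrink the interval so that it excludes $1$. Average (4) over the posteriors of a pair with the same entropies. The average is zero, so almost every posterior is an equality case. In the setting of Theorem 2, add $m$ orders for which the matrix $(\|p^l\|_{\alpha_j})$ is invertible. These determine the weights. ∎

## III. Distinct profiles with the same conditional Rényi entropies

We now construct a nonzero signed measure that annihilates all norms in dimension three. As a function of complex $z$, a norm is singular at the zeros of an exponential sum. We cancel the outermost singularities by a measure on other vectors, which leaves only singularities closer to $z=0$, and then repeat. The scheme is modeled on Poincaré's balayage.

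Put $g_{a,b}(\alpha)=(e^{a\alpha}+1+e^{-b\alpha})/3$, so that
$$
\|(e^a,1,e^{-b})\|_\alpha=3^z\,g_{a,b}(1/z)^z .
$$
Let
$$
\mathbb D=\{|z-i|\le0.18\},\qquad\Sigma=\{|\operatorname{Re}z|\le0.155\,|\operatorname{Im}z|,\ |\operatorname{Im}z|\le1\}.
$$

**Lemma 4.** *There are smooth positive functions $a(\zeta),b(\zeta)$ on $\mathbb D$ such that $\zeta$ and $\bar\zeta$ are simple zeros of $g_{a,b}(1/z)$, and all other zeros lie in $\Sigma\cap\{|z|\le0.79\}$.*

*Proof of Lemma 4.* There are no real zeros. Write a zero as $\alpha=(\gamma+i)\tau$ with $\tau>0$. Put $A=a\tau$, $B=b\tau$, $u=e^{\gamma A}$, and $q=e^{-\gamma B}$. The equation is
$$
ue^{iA}+qe^{-iB}=-1. \tag{7}
$$
It is invariant under $(\gamma,A,B)\mapsto(-\gamma,B,A)$, and it implies $u\sin A=q\sin B$.

There is no solution with $A+B=2\pi$, since that would force $A=B=\pi$ and $2\cosh\gamma\pi=1$. By the argument principle and deformation to $a=b$, exactly one zero, counted with multiplicity, has $0<A+B<2\pi$.

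Consider the triangle $A<\pi$, $B<\pi$, $A+B>\pi$. In it, the real Jacobian of (7) in $(A,B)$ is nonzero, since $\sin(A+B)\ne0$. On its boundary, (7) has solutions only for $\gamma=\pm(\ln2)/\pi$. Hence the solution $A=B=2\pi/3$ at $\gamma=0$ continues smoothly to all $|\gamma|<(\ln2)/\pi$.

On this branch $A+B\le4\pi/3$. Indeed, for $\gamma\ge0$ we have $\sin A\le\sin B$, so $A\ge B$ and $uq\ge1$. Taking moduli in (7) gives $1\ge2uq(1+\cos(A+B))$, so $\cos(A+B)\le-1/2$. The case $\gamma<0$ follows by symmetry.

Given $\zeta\in\mathbb D$, write $1/\bar\zeta=(\gamma+i)\tau$. Then $|\gamma|<0.19<(\ln2)/\pi$ and $\tau\ge1/1.18$. Set $a=A/\tau$ and $b=B/\tau$. Every other zero in the upper $\alpha$-half-plane has $A+B>2\pi$, hence imaginary part greater than $3\tau/2$. It therefore has $|z|<0.79$.

Suppose that such a zero has $\gamma>0.155$, so that $e^{\gamma\pi}>1.62$. Each of the following cases contradicts $u\le1+q$.

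- If $A,B\ge\pi$, then $u>1.62$ and $q<0.62$.
- If $B<\pi$, then $\sin A>0$. So $A>2\pi$ and $u>2$.
- If $A<\pi$, then likewise $B>2\pi$, so $q<0.39$. By (7), $A\ge\pi-\arcsin q>5\pi/6$, so $u>1.49$.

Symmetry excludes $\gamma<-0.155$. ∎

Let $\Gamma$ be the positively oriented boundary of the triangle with vertices $0$ and $1.02(i\pm0.16)$, and put $\lambda=0.99$. Let $\mathcal E$ be the real Banach space of complex functions on $\Gamma$ that are $C^2$ on each closed side, with no matching at the vertices. Define
$$
\mathcal C_\Gamma\sigma(z)=\frac1{2\pi i}\int_\Gamma\frac{\sigma(w)\,dw}{z-w}+\overline{\frac1{2\pi i}\int_\Gamma\frac{\sigma(w)\,dw}{\bar z-w}},
$$
and use the same notation for other contours. Put $\zeta=\zeta(\theta)=i+0.18e^{i\theta}$, and
$$
K_\varepsilon(z,\theta)=\frac{g_{a(\zeta),b(\zeta)}(1/z)^{\varepsilon z}-1}{\varepsilon}.
$$
Quotients by $\varepsilon$ are understood as limits at $\varepsilon=0$. Angle brackets denote the average over $\theta$.

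**Lemma 5.** *For all small $\varepsilon\ge0$ there is a bounded operator $T_\varepsilon$ on $\mathcal E$ with the following properties.*

1. *For each $\sigma\in\mathcal E$ there is a real continuous $\mu(\theta)$ with $\|\mu\|_\infty\le C\|\sigma\|$, where $C$ is independent of $\varepsilon$, such that*
$$
\mathcal C_\Gamma\sigma(z)=\langle K_\varepsilon(z,\cdot)\mu\rangle+\mathrm{const}+\lambda\,\mathcal C_\Gamma(T_\varepsilon\sigma)(z/\lambda)\qquad(z>0). \tag{8}
$$
2. *$\|T_\varepsilon-T_0\|=O(\varepsilon)$, and $T_0$ has essential spectral radius at most $\lambda$.*

*Proof of Lemma 5.* *Step 1: the outermost singularity.* By Lemma 4, the function $g_{a,b}(1/z)/[(1-\zeta/z)(1-\bar\zeta/z)]$ has a holomorphic logarithm $\psi$ outside $0.79\Sigma$, with $\psi(\infty)=0$. Using principal branches, we continue $\ln g_{a,b}(1/z)$ from the real axis as
$$
\operatorname{Log}\frac{z-\zeta}{z-i}+\operatorname{Log}\Big(1-\frac iz\Big)+\phi,\qquad\phi=\psi+\operatorname{Log}\Big(1+\frac iz\Big)+\operatorname{Log}\frac{z-\bar\zeta}{z+i}.
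$$
This continues $K_\varepsilon$ to the complement of $\Sigma$, $\mathbb D$, and the reflection of $\mathbb D$ in the real axis.

The function $\phi$ is holomorphic near the closure of $U=\{|z-i|<0.2\}$ and smooth in $\theta$. Put $\beta(z)=(1-i/z)^{\varepsilon z}$. Then
$$
K_\varepsilon=z\beta m+\frac{\beta e^{\varepsilon z\phi}-1}{\varepsilon},\qquad m=\frac{e^{\varepsilon z\phi}}{\varepsilon z}\Big[\Big(\frac{z-\zeta}{z-i}\Big)^{\varepsilon z}-1\Big]. \tag{9}
$$
The second term of $K_\varepsilon$ is holomorphic in $U\setminus\Sigma$.

Expand $m$ in the annulus $U\setminus\mathbb D$. Collapsing the contour onto the segment $z_s=i+s(\zeta-i)$ shows that, for $k\ge1$, the coefficient of $(z-i)^{-k}$ is $-0.18^kh_k(\theta)/k$, where
$$
h_k=e^{ik\theta}\int_0^1ks^{k-1}\Big(\frac{1-s}s\Big)^{\varepsilon z_s}\frac{\sin\pi\varepsilon z_s}{\pi\varepsilon z_s}\,e^{\varepsilon z_s\phi(z_s)}\,ds .
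$$

*Step 2: a moment problem.* We claim that, uniformly in $k$,
$$
\|e^{-ik\theta}k^{\varepsilon\zeta}h_k-1\|_{C^4}\le C\varepsilon, \tag{10}
$$
where the norm is taken in $\theta$. The last two factors in the integral are $1+O(\varepsilon)$ in $C^4$. Also,
$$
k^{\varepsilon\zeta}\Big(\frac{1-s}s\Big)^{\varepsilon z_s}=e^{\varepsilon y},\qquad y=z_s\ln\frac{k(1-s)}s+(1-s)(\zeta-i)\ln k .
$$
Substitute $s=e^{-\xi/k}$, which turns $ks^{k-1}ds$ into $e^{-\xi}d\xi$. Since $\xi\le k(1-s)/s\le\xi e^\xi$ and $(1-s)\ln k\le\xi$, we have $\|y\|_{C^4}\le C(|\ln\xi|+\xi)$. As $C^4$ is a Banach algebra, (10) follows for small $\varepsilon$.

For $k,l\ge1$, put $\varphi_l=e^{-il\theta}l^{\varepsilon\zeta}$, $\varphi_{-l}=\bar\varphi_l$, and $h_{-k}=\bar h_k$. By (10), for all nonzero $k,l$,
$$
\|e^{-i(k-l)\theta}h_k\varphi_l-1\|_{C^4}\le C\varepsilon(1+|k-l|).
$$
For equal signs this uses $\max\{k/l,l/k\}\le1+|k-l|$, and for opposite signs it uses $|kl|\le|k-l|^2$. Four integrations by parts give
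$$
|\langle h_k\varphi_l\rangle-\delta_{kl}|\le C\varepsilon(1+|k-l|)^{-3}.
$$
This matrix is therefore the identity plus $O(\varepsilon)$ on the space $\ell^1$ with weight $|k|^{1/2}$.

Given $(c_k)$ in that space with $c_{-k}=\bar c_k$, inversion yields a real function $\mu=\sum b_l\varphi_l$ with $\langle h_k\mu\rangle=c_k$. The map from $(c_k)$ to $\mu$ is bounded into the supremum norm. It differs from its value at $\varepsilon=0$ by $O(\varepsilon)$, because $\varphi_l$ changes by $O(\varepsilon|l|^{1/2})$.

*Step 3: cancellation.* Split $\Gamma$ at height $1.02\lambda$ into a lower part $\Gamma_1$ and an upper part $\Gamma_2$. The part $\Gamma_2$ lies in $|w-i|<0.17$ and misses $\Sigma$. Write
$$
J(z)=\frac1{2\pi i}\int_{\Gamma_2}\frac{\sigma(w)\,dw}{w\beta(w)(z-w)}=\sum_{k\ge1}j_k(z-i)^{-k},\qquad|j_k|\le C\,0.17^k\|\sigma\| .
$$
Choose $\mu$ by Step 2 with $c_k=-k\,0.18^{-k}j_k$. Then $J-\langle m\mu\rangle$ extends holomorphically to $U$.

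The difference $\mathcal C_{\Gamma_2}\sigma-z\beta J$ extends holomorphically to $U\setminus\Sigma$, because the pole at $z=w$ cancels. By (9) and reflection,
$$
\Phi=\mathcal C_{\Gamma_2}\sigma-\langle K_\varepsilon\mu\rangle
$$
is therefore holomorphic on the whole complement of $\Sigma$, including infinity.

On compact subsets of that complement, $\Phi=O(\|\sigma\|)$, and $\Phi$ differs from its value at $\varepsilon=0$ by $O(\varepsilon\|\sigma\|)$. For the extension of $J-\langle m\mu\rangle$, these bounds follow from the maximum principle on $|z-i|\le0.19$.

The same bounds hold for $\Phi$ and each of its derivatives near $0$ in the two sectors $|\operatorname{Re}z|\ge0.16|\operatorname{Im}z|$. Indeed, in the right sector,
$$
z\ln g_{a,b}(1/z)=a-z\ln3+z\operatorname{Log}\big(1+e^{-a/z}+e^{-(a+b)/z}\big), \tag{11}
$$
and an analogous formula holds in the left sector.

Cauchy's formula now gives $\Phi=\Phi(\infty)+\mathcal C_{\lambda\Gamma}\Phi$ for $z>0$. Since $\Gamma_1\subset\lambda\Gamma$, equation (8) holds with
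$$
T_\varepsilon\sigma(w)=\lambda^{-1}(\Phi+\sigma\mathbf 1_{\Gamma_1})(\lambda w).
$$
The bounds above give $\|T_\varepsilon-T_0\|=O(\varepsilon)$.

The term containing $\Phi$ is bounded into piecewise $C^3$, hence compact. The other term is zero on the top side and equals $\lambda^{-1}\sigma(\lambda w)$ on the two slanted sides. On the finite-codimensional subspace where $\sigma(0)=\sigma'(0)=0$ on both slanted sides, it contracts $\sup|\sigma''|$ by the factor $\lambda$. This proves the bound on the essential spectral radius. ∎

**Theorem 3.** *For every $n\ge3$ there are two mutually singular profiles with the same $H_\alpha(X\mid Y)$ for all $\alpha\in(0,\infty]$.*

*Proof of Theorem 3.* Put $\varepsilon_j=\varepsilon\lambda^j$ with $\varepsilon>0$ small. We first use Perron's method to find decaying solutions of $\sigma_{j+1}=T_{\varepsilon_j}\sigma_j$.

Choose $\varrho\in(\lambda,1)$ so that $T_0$ has no spectrum of modulus $\varrho$. Let $\Pi_s$ and $\Pi_u$ be the spectral projections inside and outside that circle. The projection $\Pi_u$ has finite rank. Put $R_j=T_{\varepsilon_j}-T_0$. For $\xi\in\Pi_s\mathcal E$, consider
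$$
\sigma_j=T_0^j\xi+\sum_{i<j}T_0^{j-1-i}\Pi_sR_i\sigma_i-\sum_{i\ge j}T_0^{j-1-i}\Pi_uR_i\sigma_i ,
$$
where negative powers are taken on $\Pi_u\mathcal E$. For small $\varepsilon$, the right side is a contraction in the norm $\sup_j\varrho^{-j}\|\sigma_j\|$. Its fixed point solves the recursion, depends linearly on $\xi$, and has $\Pi_s\sigma_0=\xi$. Thus $\|\sigma_j\|=O(\varrho^j)$ for all $\sigma_0$ in a subspace of finite codimension.

For $0<r\le1$, the zeros of $g_{r,r}(1/z)$ lie on the segment $(-i,i)$. By (11), the function $k_r=(g_{r,r}(1/z)^{\varepsilon z}-1)/\varepsilon$ restricts to an element of $\mathcal E$. Also $\mathcal C_\Gamma k_r=k_r+\mathrm{const}$ on $z>0$. Taking more distinct values $r_l$ than the codimension, we find coefficients $c_l$, not all zero, such that $\sigma_0=\sum c_lk_{r_l}$ lies in the decaying subspace.

Let $f_j(z)=\varepsilon_j\,\mathcal C_\Gamma\sigma_j(z/\varepsilon_j)$. By (8),
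$$
f_j(z)=\big\langle g_{\varepsilon_ja,\varepsilon_jb}(1/z)^z\,\mu_j\big\rangle+\mathrm{const}_j+f_{j+1}(z),\qquad\sum_j\|\mu_j\|_\infty<\infty .
$$
For fixed $z>0$ we have $f_j(z)\to0$. Summing over $j$ gives
$$
\sum_lc_l\,g_{\varepsilon r_l,\varepsilon r_l}(1/z)^z-\sum_j\big\langle g_{\varepsilon_ja,\varepsilon_jb}(1/z)^z\,\mu_j\big\rangle=\mathrm{const}\qquad(z>0).
$$

Multiply by $3^z=\|(1,1,1)\|_{1/z}$. We obtain a finite signed measure $\nu$ on the vectors $(e^a,1,e^{-b})$ with $\int\|x\|_\alpha\,d\nu=0$ for every $\alpha>0$. The pair $(a(\zeta),b(\zeta))$ determines $\zeta$, so the measures coming from the $\mu_j$ have no atoms. The atoms $c_l$ therefore survive, and $\nu\ne0$.

The positive and negative parts of $\nu$ give the same positive integral to $\|x\|_1$. Weight each part by $\|x\|_1$, normalize it, and map $x$ to $x/\|x\|_1$. This gives two mutually singular profiles with equal $N_\alpha$. The orders $1$ and $\infty$ follow by limits. For $n>3$, append zeros. ∎

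The next two propositions show that the restriction $n\ge3$ in Theorem 3, and the dependence of the orders on $p$ in Theorem 1, are needed.

**Proposition 1.** *For $n=2$, the set of all orders certifies every profile.*

*Proof of Proposition 1.* Let a finite signed measure $\nu$ on the vectors $x=(1,e^{-2t})$, $t\in[0,\infty]$, annihilate all norms. For finite $t$,
$$
2^{-1/\alpha}\|x\|_\alpha=e^{-t}(\cosh\alpha t)^{1/\alpha}.
$$
The coefficient $Q_k(t)$ of $\alpha^k$ in the last factor is an even polynomial of degree exactly $2k$.

For $t\le1/\alpha$, the Taylor remainder of that factor after order $k$ is $O(\alpha^{k+1}(1+t)^{2k+2}e^{t/2})$. For $t>1/\alpha$, both $2^{-1/\alpha}\|x\|_\alpha$ and $e^{-t}Q_k(t)$ are exponentially small in $1/\alpha$. Letting $\alpha\to0$ gives $\int Q_ke^{-t}d\nu=0$ for every $k$.

So all even moments of $e^{-t}d\nu$ vanish. Its cosine transform is analytic in a strip, hence zero. Thus $\nu$ vanishes on $[0,\infty)$, and then also at $\infty$. ∎

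**Proposition 2.** *For all sufficiently large $n$, no finite set of orders certifies every point-mass profile.*

*Proof of Proposition 2.* Let $\kappa_d(\ell)$ be the $d$th cumulant of the empirical distribution of the entries of $\ell$. Lemma 4 and Cauchy's estimate give
$$
\kappa_d\big(a(\zeta),0,-b(\zeta)\big)/(d-1)!=-2\operatorname{Re}\zeta^d+O(d\,0.8^d).
$$
Let $\zeta$ run over the arc of the unit circle in $\mathbb D$. We see that $\kappa_d$ takes both signs on $\mathbb R^3$ for all $d$ greater than some $d_0$. By repeating entries, the same holds on $\mathbb R^n$ whenever $3\mid n$. Fix such an $n\ge d_0$. Larger dimensions follow by appending zeros.

Suppose that a finite set $A$ certifies every point mass, and let $V$ be the span of the norms with orders in $A\cup\{1\}$. Every evaluation functional then lies on the boundary of the convex cone that these functionals generate in $V^*$. Indeed, an interior point has a representation that gives positive weight to any prescribed vector. So for every $x$, some nonzero $u\in V$ is nonnegative and vanishes at $x$.

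Write $x=e^\ell$ with $\sum\ell_i=0$. Near $\ell=0$,
$$
n^{-1/\alpha}\|x\|_\alpha=\exp\sum_{d\ge2}\kappa_d(\ell)\alpha^{d-1}/d! .
$$
The coefficient of $\alpha^k$, $k\ge1$, has lowest homogeneous part $\kappa_{k+1}/(k+1)!$. Hence $V$ has a basis whose lowest parts are $1$ and distinct cumulants.

Fix $\ell_0$ with distinct entries, and take $u_\varepsilon$ as above for $x=e^{\varepsilon\ell_0}$. After normalization, a subsequence of the functions $u_\varepsilon(e^{\varepsilon\ell})$ converges locally uniformly to a nonzero polynomial $c_0+\sum c_d\kappa_d$. This polynomial is nonnegative and vanishes at $\ell_0$.

Its top homogeneous part is nonnegative, so its degree is at most $d_0$. The gradients of $\kappa_2,\dots,\kappa_{d_0}$ are independent at $\ell_0$, by the Vandermonde determinant. Since the gradient of the polynomial vanishes at $\ell_0$, all its coefficients vanish. This is a contradiction. ∎

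## IV. Uniformly focusing channels

For a channel $W$ with $n$ inputs and the uniform input distribution $U_X$, Gallager's function [9] is
$$
E_0(\rho,U_X,W)=\rho\big(\ln n-H_{1/(1+\rho)}(X\mid Y)\big),\qquad\rho>-1 .
$$
The profile of $W$ means the profile under this input.

**Theorem 4.** *Let $J\subset(-1,\infty)$ be a nonempty open interval.*

1. *For every uniformly focusing channel $W$ with $n$ inputs, there is a finite set $S\subset J$ with the following property. Any channel with $n$ inputs and any output alphabet whose $E_0(\cdot,U_X,\cdot)$ agrees with that of $W$ on $S$ has the same profile as $W$.*
2. *For $n,m\ge2$, the same holds for Lebesgue-almost every channel $W$ with $n$ inputs and $m$ outputs.*
3. *For $n\ge3$, there are two channels with $n$ inputs and infinite output alphabets that have the same $E_0(\rho,U_X,\cdot)$ for all $\rho>-1$ and mutually singular profiles.*

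*Proof of Theorem 4.* The first part is Corollary 1.

For the second, almost every channel has positive entries and no ties within a column. A rational relation among its gaps makes some nontrivial monomial in the entries $W(y\mid x)$ equal to $1$. For $m\ge2$, no such monomial is constant on the set of stochastic matrices. These countably many relations therefore have measure zero, and Corollary 1 applies.

For the third, take a profile from Theorem 3. Draw $q$ from it, draw an independent uniform $s\in\mathbb Z_n$, and put $Y=(q,s)$. Given $Y$, let $X$ have the distribution $q$ shifted cyclically by $s$. Then $X$ is uniform, and $P_{Y|X}$ has the prescribed profile. ∎

The profile determines the average maximum-likelihood error probability of the uniform random code, with ties broken at random, at every block length and code size. Indeed, given the output, the transmitted word has the product posterior and the other words are uniform, so only the sorted posteriors matter. In parts 1 and 2 of Theorem 4, finitely many values of $E_0$ therefore determine all these error probabilities exactly.

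## V. Conclusion

The identity (1) has a converse that needs only finitely many orders. Every probability vector is the unique extremizer of a sharp inequality among norms (Theorem 1), and the same holds for generic finite sets of vectors (Theorem 2). For general profiles, the full family of Arimoto entropies determines the profile if and only if $n=2$ (Theorem 3 and Proposition 1).

The proof of Theorem 1 is not constructive and gives no bound on the number of orders. We also leave open whether every finitely supported profile, including those that violate the hypothesis of Theorem 2, is certified against arbitrary output alphabets.

## References

[1] S. Arimoto, "Information measures and capacity of order $\alpha$ for discrete memoryless channels," in *Topics in Information Theory*, North-Holland, 1977, pp. 41–52.

[2] P. Harremoës and F. Topsøe, "Inequalities between entropy and index of coincidence derived from information diagrams," *IEEE Trans. Inf. Theory*, vol. 47, pp. 2944–2960, 2001.

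[3] P. Harremoës, "Joint range of Rényi entropies," *Kybernetika*, vol. 45, 2009; arXiv:0904.2477.

[4] Y. Sakai and K. Iwata, "Sharp bounds between two Rényi entropies of distinct positive orders," arXiv:1605.00019, 2016.

[5] Y. Sakai and K. Iwata, "Sharp bounds on Arimoto's conditional Rényi entropies between two distinct orders," arXiv:1702.00014, 2017.

[6] M. Alsan, "Extremality for Gallager's reliability function $E_0$," arXiv:1312.4468, 2013.

[7] K. F. Andersen, "On $L^p$ norms and the equimeasurability of functions," *Proc. Amer. Math. Soc.*, vol. 40, pp. 149–153, 1973.

[8] K. Yosida, *Functional Analysis*, 6th ed., Springer, 1980.

[9] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.
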